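# Testing Monotone Distributions with a Cumulative Oracle: Tight Bounds in Every Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study how many exact evaluations of the cumulative distribution function are needed to test whether a distribution on $[n]^d$ is monotone or $\epsilon$-far from monotone in $L_1$-norm. For $\epsilon\le 1/10$ and $n\ge 18d\,\epsilon^{-1/d}$, the answer is
$$\frac{2^d}{\epsilon}\,\log\!\big(2+\epsilon^{1/d}\log n\big),$$
up to a factor polynomial in $d$ alone. The lower bound holds for adaptive algorithms with two-sided error. In one dimension and at constant $\epsilon$, this gives $\Theta(\log\log n)$ for a problem that Batu, Kumar, and Rubinfeld solved with $O(\log^2 n)$ queries.

In the same parameter range, access to samples removes the logarithmic factor. In one dimension the complexity then becomes $\Theta(1/\epsilon)$, improving on Canonne's $\tilde O(1/\epsilon^4)$. Testing unimodality on $[n]$ without samples takes $\Theta(\log n+1/\epsilon)$ queries.

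Our lower bound construction also shows that, for $n$ large in terms of $d$, the standard method for generating a sample from a joint distribution function is optimal up to a factor $O(d)$.

**Keywords:** distribution testing, monotonicity, cumulative oracle, query lower bounds, random variate generation

## 1. INTRODUCTION

Two situations motivate this work.

(1) An agency will report, for any threshold, the fraction of households whose income is at most that threshold. An analyst wants to know whether the income histogram is decreasing. She pays for each report and cannot see individual records. How many reports must she buy?

(2) A model of $d$ quantities is specified by its joint distribution function. By inclusion–exclusion, the probability of a box costs $2^d$ evaluations. One can locate the weight of the model, in order to simulate it or to check its shape, by binary search over boxes. Must the exponential price be paid at every step of the search?

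Both questions concern the *cumulative oracle model* of Batu, Kumar, and Rubinfeld [2, Section 8]. They tested monotonicity on $[n]$ in this model with $O(\epsilon^{-1}(\log n+\log(1/\epsilon))\log n)$ queries. We determine how far this bound can be improved, on the line and in every fixed dimension.

### 1.1 Summary of our results

In the testing results below, $\epsilon\le1/10$ and $n\ge18d\,\epsilon^{-1/d}$. Put $\lambda=\epsilon^{1/d}\log n$.

**Monotonicity testing.** Let $Q(n,d,\epsilon)$ be the number of cumulative queries needed to test monotonicity. Our main result (Theorems 6 and 13) is
$$\Omega\!\left(\frac1{d\log 2d}\cdot\frac{2^d}{\epsilon}\log(2+\lambda)\right)\ \le\ Q(n,d,\epsilon)\ \le\ O\!\left(d^2\cdot\frac{2^d}{\epsilon}\log(2+\lambda)\right),$$
with absolute constants. We do not determine the polynomial factor in $d$. If samples are available too, the complexity is between $\Omega(2^d/\epsilon)$ and $O(d2^d/\epsilon)$ (Theorems 5 and 12).

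The upper bounds come from a generator for monotone distributions that checks its own work. It never fails on a monotone input. On any other input, its failure probability is at least a constant times the distance from monotonicity.

**The lower bound.** The difficulty is to show that the costs $2^d$, $1/\epsilon$, and $\log\log n$ multiply. Answers are exact real numbers, so one answer can carry many bits. Inclusion–exclusion can also be circumvented on the natural hard instances. If a distribution is constant on the cells of a product partition, its distribution function is multilinear on each cell. Then $d+1$ queries along a diagonal of a large cell reveal the weight of that cell.

We place a constant fraction of the weight on a sparse random set of cells. We surround these cells by walls carrying random polynomial densities, which are small enough to preserve monotonicity. Our main tool is an interpolation lemma: on any set of fewer than $2^r$ points, the monomial $z_1\cdots z_r$ agrees with a polynomial of bounded norm in which every monomial omits a variable. It follows that the walls conceal the movement of a heavy cell within any slab containing fewer than $2^{d-1}$ queries.

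**Generating samples.** Generating the coordinates one at a time by binary search costs $O(2^d\log n)$ queries. For an absolute constant $C$ and $n\ge(2d)^{Cd}$, we show that $\Omega(2^d\log n/d)$ queries are necessary, even for one approximate sample. For monotone distributions, the same statements hold with $\log n$ in place of $n$ (Theorem 15).

**Unimodal distributions.** With samples, the bounds of [2] for monotonicity and unimodality are nearly equal. With a cumulative oracle the two problems separate exponentially: testing unimodality on $[n]$ takes $\Theta(\log n+1/\epsilon)$ queries (Theorem 16).

### 1.2 Related work

The sample bounds of [2] were sharpened by Acharya, Daskalakis, and Kamath [1] and by Cheng, Kane, and Zheng [8]. Monotonicity on the hypercube with subcube conditioning is studied in [7]. These works do not use cumulative queries.

The closest results are in the *cumulative dual* model of Canonne and Rubinfeld [6], which provides both samples and cumulative queries on $[n]$. They proved an $\Omega(1/\epsilon)$ lower bound for uniformity. Canonne [5] noted that it transfers to monotonicity and gave an $\tilde O(1/\epsilon^4)$ tester. Simulating his samples by binary search gives $\tilde O(1/\epsilon^4)\cdot\log n$ queries in the model of [2]. For monotonicity in that model, we know of no earlier lower bound that grows with $n$, and of no earlier study of $d\ge2$.

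Several of our ingredients are borrowed.

- Geometric partitions for monotone distributions go back to Birgé [4]. Stretching a distribution over geometrically growing intervals to make it monotone is from Daskalakis et al. [10].
- Our generator is related to Devroye's inversion–rejection method [11] and to the layers of the ziggurat method [16]. Binary search over scales gives doubly logarithmic bounds for log-concave sampling in [9].
- The reduction to axis-parallel lines is the sorting argument of [15, 12], used for $L_1$-distance in [3].
- The noise on the walls is analyzed like the Laplace mechanism [14], and Lemma 10 is in the spirit of max-information bounds [13].
- The iteration in Lemma 7 follows the weighted-norm proofs of the Weierstrass and Grauert–Hironaka division theorems.

## 2. PRELIMINARIES

A function $g$ on $[n]^d$ is *monotone* if $g(x)\ge g(y)$ whenever $x\le y$ coordinatewise. A function on $[n]$ is *unimodal* if it is non-decreasing up to some point and non-increasing afterwards. A distribution is *$\epsilon$-monotone* (*$\epsilon$-unimodal*) if it is within $L_1$-distance $\epsilon$ of a monotone (unimodal) distribution.

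Write $F_g(x)=\sum_{y\le x}g(y)$. The *cumulative oracle* for $p$ returns $F_p(x)$ exactly on query $x$. A *tester* must output PASS on monotone distributions and FAIL on distributions that are not $\epsilon$-monotone, in each case with probability at least $2/3$. Only oracle calls are counted, and $Q(n,d,\epsilon)$ refers to the worst case.

**Notation.** Logarithms are to base 2. We write $|g|$ for the $L_1$-norm and $g(A)=\sum_{x\in A}g(x)$. Let $\delta(g)$ be the $L_1$-distance from $g$ to the set of nonnegative monotone functions. Rescaling the nearest such function shows that, for $\epsilon<1$, a distribution $p$ that is not $\epsilon$-monotone has $\delta(p)>\epsilon/2$. Let $\chi(x)=(-1)^{x_1+\dots+x_d}$.

**Lemma 1.**

*(a) For any family of disjoint pairs $x\le y$, the distance $\delta(g)$ is at least the sum of $g(y)-g(x)$ over the pairs.*

*(b) If $A=A_1\times\dots\times A_d$ is a box with even side lengths, then $F_{\chi\mathbf 1_A}(x)=0$ unless every $|A_i\cap[1,x_i]|$ is odd. In particular, it vanishes outside $A$.*

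*Proof.* For monotone $g'$ and $x\le y$, we have $g(y)-g(x)\le|g(y)-g'(y)|+|g(x)-g'(x)|$. This gives (a). For (b), the sum factors as $\prod_i\sum_{t\in A_i,\,t\le x_i}(-1)^t$. ∎

For the upper bounds we pad $p$ with zeros so that $n=2^L-1$, where $L$ is a power of two. This preserves $\delta(p)$, and $L$ is at most four times the logarithm of the original $n$. The *scales* are the intervals $S_j=[2^j,2^{j+1}-1]$ for $0\le j<L$.

## 3. REGULAR INTERVALS

Let $f$ be a distribution on $[n]$, with the convention $f(0)=\infty$.

**Definition 2.** An interval $I=[a,b]$ is *regular* if $f(a-1)\ge f(I)/|I|\ge f(b)$. A scale $S_j$ is *good* if it is regular and either $j=0$ or $S_{j-1}$ is regular.

The next procedure tries to pick a uniform point under the graph of $f$ over $S_j$, one horizontal layer at a time.

**Algorithm Draw$(f,j)$**

1. Fail if $S_j$ is not good. Otherwise set $I\leftarrow S_j$ and $h\leftarrow0$.
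2. Let $b$ be the right end of $I$. With probability $\dfrac{(f(b)-h)|I|}{f(I)-h|I|}$, stop as follows: pick $(x,\theta)$ uniformly from $I\times(h,f(b)]$, return $x$ if $\theta\le f(x)$, and fail otherwise.
3. Set $h\leftarrow f(b)$. Fail unless both halves of $I$ are regular. Replace $I$ by a half $I'$, chosen with probability proportional to $f(I')-h|I'|$, and go to Step 2.

Regularity makes all the weights nonnegative. Step 2 always stops when $|I|=1$. Each iteration uses $O(1)$ values of $F_f$.

**Lemma 3.** *Choose $j$ with probability $f(S_j)$ and run Draw$(f,j)$. Let $\phi(f)$ be the probability of failure.*

*(a) Each $x$ is returned with probability at most $f(x)$.*

*(b) $\delta(f)\le4\phi(f)$.*

*(c) If $f$ is monotone, then $\phi(f)=0$ and the expected number of iterations is at most 5.*

*Proof.* Form a forest whose roots are the good scales. An interval has its two halves as children if both are regular, and is a leaf otherwise. Let $b_I$ be the right end of $I$. Set $h_I=0$ for a root, and $h_I=f(b_{I'})$ for a child of $I'$.

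By induction, the procedure reaches $I$ with probability $f(I)-h_I|I|$. It therefore stops in the rectangle $I\times(h_I,f(b_I)]$ with probability equal to the area of that rectangle.

Define $g=f(b_I)$ on each leaf $I$, and $g=0$ outside the good scales. The rectangles tile the region under $g$. Hence $x$ is returned with probability $\min(f(x),g(x))$, which proves (a). Since the leaves are regular, $|g|\le1$, and so
$$|f-g|=|f|+|g|-2\sum_x\min(f(x),g(x))\le2\phi(f).$$

Consider a maximal run of consecutive good scales, starting at $S_j$. Every leaf $[a,b]$ satisfies $f(a-1)\ge f(b)$. Thus $g$ is non-increasing along the run and is at most $f(2^j-1)$ there. Extend this piece of $g$ by zero on the right and, if $j\ge1$, by the constant $f(2^j-1)$ on the left. The extension is monotone.

If $j\ge1$, then $S_{j-1}$ is regular but not good. Its regularity bounds the added weight by $2^jf(2^j-1)\le2f(S_{j-1})$. The scales that are not good have total weight at most $\phi(f)$. So the sum of the extensions over all runs is a monotone function within $2\phi(f)$ of $g$. This proves (b).

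If $f$ is monotone, every interval is regular, so $g=f$ and $\phi(f)=0$. The probability of going beyond depth $t$ is
$$\sum_{I=[a,b]\text{ at depth }t}\big(f(I)-f(b)|I|\big)\le\sum_{I}|I|\big(f(a)-f(b)\big)\le\sum_j2^{j-t}f(2^j)\le2^{1-t}.$$
Here we telescoped within each scale and used $2^jf(2^j)\le2f([2^{j-1}+1,2^j])$ for $j\ge1$. Summing over $t\ge0$ proves (c). ∎

## 4. UPPER BOUNDS FOR MONOTONICITY

In this section $n\ge2$ and $0<\epsilon<1$ are arbitrary. For an axis-parallel line $\ell$ of positive weight, let $p_\ell$ be the conditional distribution on $\ell$. Put $\phi_i=\sum_\ell p(\ell)\phi(p_\ell)$, summing over lines in direction $i$.

**Lemma 4.** *If $p$ is not $\epsilon$-monotone, then $\sum_i\phi_i>\epsilon/16$.*

*Proof.* Let $T_i$ sort every line in direction $i$ into non-increasing order. Sorting does not increase the $L_1$-distance between two sequences, and it preserves pointwise inequalities between them. By the second fact, $T_d\cdots T_1p$ is monotone. By the first,
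$$\delta(p)\le\sum_i|T_d\cdots T_ip-T_d\cdots T_{i+1}p|\le\sum_i|T_ip-p|.$$
The first fact also shows that sorting moves a sequence $f$ by at most $2\delta(f)$. Lemma 3(b) now gives $\epsilon/2<\delta(p)\le8\sum_i\phi_i$. ∎

**Theorem 5.** *Monotonicity on $[n]^d$ can be tested with $O(d/\epsilon)$ samples and $O(d2^d/\epsilon)$ cumulative queries.*

*Proof.* Repeat the following $r=\lceil32d/\epsilon\rceil$ times. Take a sample $x$ and a uniform direction $i$. Run Draw$(p_\ell,j)$, where $\ell$ is the line through $x$ in direction $i$ and $x_i\in S_j$. Output FAIL if some call fails, and PASS otherwise.

By Lemma 4, a distribution that is not $\epsilon$-monotone passes with probability at most $e^{-2}$. On a monotone distribution no call fails, and each call costs $O(2^d)$ queries in expectation.

To bound the worst case, stop and output FAIL when the total number of queries would exceed three times the bound on its expectation for monotone inputs. By Markov's inequality, monotone inputs still pass with probability at least $2/3$. ∎

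Without samples, we use Draw to find the line as well.

**Algorithm TestCumulative**

Repeat Steps 1–3 for $r=\lceil32d/\epsilon\rceil$ rounds, and output PASS if no call fails.

1. Choose $A=S_{j_1}\times\dots\times S_{j_d}$ with probability $p(A)$.
2. Choose a uniform direction $i$, and order the coordinates so that $i$ is last.
3. For each coordinate $t$ in this order:
   - Let $A'$ be $A$ with its $t$-th side enlarged to $[n]$.
   - Let $f$ be the $t$-th marginal of $p$ conditioned on $A'$, and run Draw$(f,j_t)$.
   - If the call fails, output FAIL. If it returns $x_t$, shrink the $t$-th side of $A$ to $\{x_t\}$.

**Theorem 6.** $Q(n,d,\epsilon)=O\big(d^22^d\epsilon^{-1}\log(2+\lambda)\big)$, *where $\lambda=\epsilon^{1/d}\log n$.*

*Proof.* Fix $i$. We claim that at each stage, a round reaches any given box $A$ with probability at most $p(A)$. This holds after Step 1. In Step 3 we have $p(A)=p(A')f(S_{j_t})$, and by Lemma 3(a) the call returns $x_t$ with probability at most $f(x_t)/f(S_{j_t})$. The product is the weight of the new box, which proves the claim.

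Before the last call, $A$ is one scale of a line in direction $i$. The round therefore survives with probability at most
$$\sum_{\ell,j}p(\ell)\,p_\ell(S_j)\Pr[\text{Draw}(p_\ell,j)\text{ does not fail}]=1-\phi_i.$$
Soundness follows from Lemma 4 as before.

If $p$ is monotone, so is every $f$ in Step 3. No call fails, and each box is reached with probability exactly its weight. In particular, given $A'$, the index $j_t$ is distributed as Lemma 3 requires. Step 3 thus costs $O(d2^d)$ expected queries per round.

For Step 1, walk down a binary tree that bisects the ranges of scale indices, one coordinate after another. Choose each child in proportion to its weight, and store all computed weights. The tree has depth $d\log L$, and each visited node costs $O(2^d)$ queries. Over all rounds, the number of visited nodes is at most
$$\sum_{t\le d\log L}\min(2^t,r)=O\big(r\log(2+L^d/r)\big)=O\big(rd\log(2+\lambda)\big).$$
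Finally, cap the number of queries as in Theorem 5. ∎

## 5. HIDING WEIGHT FROM THE ORACLE

We construct a random distribution whose heavy cells are hard to find.

**Interpolation.** Call a monomial in $z_1,\dots,z_r$ *full* if it contains every variable. For an exponent vector $\beta$, let $|\beta|$ be the sum of its entries.

**Lemma 7.** *Let $X$ be a set of fewer than $2^r$ rational points of $[0,1]^r$. There is a rational polynomial $P=\sum_\beta P_\beta z^\beta$ with no full monomial such that $P=z_1\cdots z_r$ on $X$ and*
$$\sum_\beta|P_\beta|2^{|\beta|}\le(32r^2)^r+1.$$

The bound does not depend on how close the points are to one another. The threshold $2^r$ is sharp, as the alternating sum over $\{0,1\}^r$ shows.

*Proof.* If $r=0$, then $X$ is empty and we take $P=0$. Otherwise, by counting dimensions, some nonzero rational multilinear polynomial $H=\sum_{E\subseteq[r]}H_Ez^E$ vanishes on $X$. Choose $A\subseteq[r]$ maximizing $|H_A|(8r)^{|A|}$, and scale so that $H_A=1$.

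Set $\omega_i=32r^2$ for $i\in A$ and $\omega_i=2$ otherwise. Define the norm $\|G\|=\sum_\beta|G_\beta|\omega^\beta$. The choice of $A$ gives
$$|H_E|\,\omega^E\le(4r)^{-|E\triangle A|}\,\omega^A.$$
Summing over $E\ne A$, we get
$$\|z^A-H\|\le\Big(\big(1+\tfrac1{4r}\big)^r-1\Big)\omega^A\le\tfrac12\omega^A.$$

A full monomial $z^\beta$ is divisible by $z^A$. Replacing it by $(z^\beta/z^A)(z^A-H)$ preserves its values on $X$ and at least halves its norm.

Start from $G_0=z_1\cdots z_r$. Apply the replacement to every monomial of $G_{t-1}$, and split the result into its full part $G_t$ and the remainder $P_t$. Then $\|G_t\|,\|P_t\|\le2^{-t}(32r^2)^r$, and on $X$ we have
$$G_0=P_1+\dots+P_t+G_t.$$

Let $V\subseteq\mathbb R^X$ be spanned by the restrictions of the non-full monomials. Since $G_t\to0$ on $X$ and $V$ is closed, $V$ contains $G_0|_X$, and hence every $G_t|_X$. Expand $G_t|_X$ in a fixed basis of $V$ made of non-full monomials. The coefficients are rational and tend to zero, so for large $t$ the expansion has norm at most 1. Add it to $P_1+\dots+P_t$ to obtain $P$. The stated bound follows because every $\omega_i\ge2$. ∎

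**Frames.** Let $B\ge(2d)^{C_0d}$ be an integer, where $C_0$ is a sufficiently large absolute constant. Put
$$M=B^5,\qquad K=2M^d,\qquad q=\left\lfloor\frac{2^d\log B}{16d}\right\rfloor,\qquad\Gamma=(128d^2)^d.$$
The size of $B$ ensures that $B\ge10^5$ and
$$d\Gamma\le B,\qquad 24d\log B\le B,\qquad 200\le q\le B^{0.1},\qquad 2(M+2)^de^{-B/(4d6^d)}\le0.01.\tag{1}$$

A *frame* is a box $R=R_1\times\dots\times R_d\subseteq[n]^d$, with each side $R_i$ cut into consecutive nonempty intervals $J_{i,0},\dots,J_{i,M+1}$. Its *cells* are the boxes $J_a=\prod_iJ_{i,a_i}$. A cell is *inner* if $a\in[M]^d$, and is a *wall cell* otherwise.

Let $U_a$ be the uniform distribution on $J_a$, and let
$$z_{i,t}(s)=\frac{|J_{i,t}\cap[1,s]|}{|J_{i,t}|}.$$
Thus $F_{U_a}(x)=\prod_iz_{i,a_i}(x_i)$. For a wall cell $J_a$ and a vector $\alpha$ of $d$ positive integers, define $\mu_{a,\alpha}$ by
$$F_{\mu_{a,\alpha}}(x)=2^{-|\alpha|}\prod_iz_{i,a_i}(x_i)^{\alpha_i}.$$
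The function $\mu_{a,\alpha}$ is supported on $J_a$. The next lemma says that these functions can imitate a movement of weight between inner cells.

**Lemma 8.** *Let $X\subseteq R$, and let $y,y'\in[M]^d$ differ only in coordinate $i$, with $y_i<y'_i$. Suppose that fewer than $2^{d-1}$ points $x\in X$ lie in the slab $x_i\in J_{i,y_i}\cup\dots\cup J_{i,y'_i}$. Then there is a finite rational combination $\nu=\sum v_{a,\alpha}\mu_{a,\alpha}$ with $\sum|v_{a,\alpha}|\le\Gamma$ such that $F_\nu=F_{U_y}-F_{U_{y'}}$ on $X$ and everywhere outside $R$.*

*Proof.* Write $\Delta=z_{i,y_i}(x_i)-z_{i,y'_i}(x_i)$. For $l\ne i$, write
$$\zeta_l=z_{l,y_l}(x_l),\qquad u_l=z_{l,0}(x_l),\qquad\rho_l=z_{l,M+1}(x_l),\qquad w_l=u_l-\rho_l.$$
All products below are over $l\ne i$. The function to be imitated is $\Delta\prod\zeta_l$.

Apply Lemma 7 with $r=d-1$ to the vectors $(\zeta_l)_{l\ne i}$ of the points of $X$ in the slab, and let $P$ be the resulting polynomial. Consider
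$$E=\Delta\cdot\prod w_l\cdot\Big(\prod\zeta_l-P(\zeta)\Big).$$
The factor $\Delta$ vanishes outside the slab. The factor $w_l$ vanishes when $x_l\notin R_l$. The last factor vanishes at the points of $X$ in the slab. So $E=0$ on $X$ and outside $R$, and it suffices to write $\Delta\prod\zeta_l-E$ as $F_\nu$.

The order of the intervals gives $u_l\zeta_l=\zeta_l$ and $\rho_l\zeta_l=\rho_l$. Hence $w_l\zeta_l^m=\zeta_l^m-\rho_l$ for $m\ge1$, while $w_l\zeta_l^0=u_l-\rho_l$. In particular,
$$\Delta\prod\zeta_l-E=\Delta\Big[\prod\zeta_l-\prod(\zeta_l-\rho_l)+\sum_\beta P_\beta\prod w_l\zeta_l^{\beta_l}\Big].$$
Expand the right side using these identities. After $\prod\zeta_l$ cancels, every term from the first two products contains some $\rho_l$. Every term from the sum contains some $u_l$ or $\rho_l$, because some $\beta_l$ is zero.

Each term is therefore a multiple of $F_{\mu_{a,\alpha}}$ for a wall cell $J_a$. Its exponent satisfies $|\alpha|=d$ in the first case and $|\alpha|\le|\beta|+d$ in the second. Counting terms gives
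$$\sum|v_{a,\alpha}|\le2\cdot2^{d-1}\cdot2^d\Big(1+\sum_\beta|P_\beta|2^{|\beta|}\Big)\le\Gamma.\qquad∎$$

A frame has finitely many triples $(X,y,y')$. Fix one combination for each triple that satisfies the hypothesis. Choose positive integers $D$ and $Z$ so that all these combinations use only $\alpha\in[D]^d$ and have coefficients in $Z^{-1}\mathbb Z$. None of our estimates depends on $D$ or $Z$.

**The random function of a frame.** Choose $M^d/B$ independent uniform *marks* $Y_s\in[M]^d$, and call the cells $J_{Y_s}$ *marked*. For each wall cell $J_a$ and each $\alpha\in[D]^d$, independently choose $\xi_{a,\alpha}\in Z^{-1}\mathbb Z$ with $\Pr[\xi_{a,\alpha}=t]$ proportional to $e^{-|t|/B^3}$. Define
$$g=b+B\sum_sU_{Y_s}+\sum_{a,\alpha}\xi_{a,\alpha}\mu_{a,\alpha}.$$
Here the fixed background $b$ is zero outside $R$, and for $x\in J_a$ it is
$$b(x)=\frac1{|J_a|}\times\begin{cases}1&\text{on inner cells,}\\[2pt] B^4\big(2-\frac1d\sum_iz_{i,a_i}(x_i)\big)&\text{on wall cells.}\end{cases}$$
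Call $g$ *quiet* if every wall cell satisfies
$$N_a:=\sum_\alpha|\xi_{a,\alpha}|\,2^{-|\alpha|}\prod_i\alpha_i^2\le\frac{B^4}{2d}.$$

**Lemma 9.** *The function $g$ is quiet with probability at least $0.99$. A quiet $g$ is monotone on each cell, takes values in $[1/|J_a|,\,K/|J_a|]$ on $J_a$, and has total weight at most $3M^d$.*

*Proof.* With $\gamma=1/(ZB^3)$, summing geometric series gives
$$\mathbb E\,e^{|\xi_{a,\alpha}|/(2B^3)}=\frac{\coth(\gamma/4)}{\coth(\gamma/2)}\le2.$$
The weights $2^{-|\alpha|}\prod_i\alpha_i^2$ sum to at most $6^d$. By convexity, $\mathbb E\exp\big(N_a/(2\cdot6^dB^3)\big)\le2$. Markov's inequality, a union bound, and (1) prove the first claim.

Let $n_i=|J_{i,a_i}|$. On a wall cell, $|J_a|\mu_{a,\alpha}(x)$ is $2^{-|\alpha|}$ times a product of $d$ factors. The $i$-th factor is the average of $\alpha_is^{\alpha_i-1}$ over a subinterval of $[0,1]$ of length $1/n_i$. It lies in $[0,\alpha_i]$, and it changes by at most $\alpha_i^2/n_i$ when $x_i$ increases by one within the cell.

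So the noise contributes at most $N_a$ to $|J_a|g$ in absolute value, and this contribution changes by at most $N_a/n_i$ in one step. In the same step, $|J_a|b$ decreases by $B^4/(dn_i)$. Hence a quiet $g$ is monotone on wall cells, with $B^4/2\le|J_a|g\le3B^4$.

On an inner cell, $|J_a|g$ is a constant between $1$ and $1+M^d$. The inner cells weigh $2M^d$ in total. There are at most $4dM^{d-1}$ wall cells, and they weigh at most $12dB^4M^{d-1}\le M^d$. ∎

**Lemma 10.** *Suppose that a deterministic procedure is given all values of $F_g$ outside $R$, and then makes $q$ adaptive queries to $F_g$ inside $R$. It queries a point of a marked cell with probability at most $0.01$.*

*Proof.* We bound the probability of finding one mark $Y$, conditioned on all the others. A *history* $\tau$ of length $t$ consists of the outside values and the first $t$ answers. It determines the first $t$ queries and the next one. There are countably many histories. Let $\pi_y(\tau)$ be the probability of $\tau$ given $Y=y$.

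*Classes.* For each coordinate $i$, we maintain a partition of $[M]$ into *live* intervals and singletons that are not live. Initially $[M]$ is one live interval. The *load* of an interval $I$ is the number of queries so far with $x_i\in\bigcup_{t\in I}J_{i,t}$.

Put $\kappa=2^{d-1}$. When the load of a live interval reaches $\kappa$, we *cut* it at a median. This produces one singleton that is not live, and at most two live intervals, each of load at most $\kappa/2$.

Consider the sum of $\max(0,\text{load}-\kappa/2)$ over the live intervals of one coordinate. A query increases it by at most 1, and a cut decreases it by $\kappa/2$. Hence the number $c(\tau)$ of cuts in all coordinates satisfies
$$c(\tau)\le\frac{2dq}{\kappa}\le\frac{\log B}{4},\qquad\text{so}\qquad3^{c(\tau)}\le B^{0.4}.$$
Let $\Pi(\tau)$ be the product of the $d$ partitions, and call its parts *classes*.

*Positions in one class are almost indistinguishable.* Suppose that $y$ and $y'$ are in the same class and differ in one coordinate. In that coordinate they lie in a live interval, whose load is less than $\kappa$. Lemma 8 gives a vector $v$ such that $(y,\xi)$ produces $\tau$ if and only if $(y',\xi+Bv)$ does.

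The shift by $Bv$ is a bijection of the noise lattice. It changes probabilities by a factor of at most $e^{\Gamma/B^2}$. Changing the coordinates one at a time and using (1), we get
$$\pi_y(\tau)\le e^{1/B}\pi_{y'}(\tau)\quad\text{whenever $y,y'$ are in the same class of }\Pi(\tau).\tag{2}$$

*Adaptivity.* Define
$$\Phi_t=\sum_{\tau\text{ of length }t}3^{-c(\tau)}\sum_{C\in\Pi(\tau)}\max_{y\in C}\pi_y(\tau).$$
Initially there is one class, so (2) gives $\Phi_0\le e^{1/B}$.

Fix $\tau$. All its one-step extensions $\tau'$ have the same queries. They therefore share a partition $\Pi'$ and a number of cuts $c'$. Each $C\in\Pi(\tau)$ splits into at most $3^{c'-c(\tau)}$ classes $C'\in\Pi'$. For any fixed $y_0\in C'$, inequality (2) gives
$$\sum_{\tau'}\max_{y\in C'}\pi_y(\tau')\le e^{1/B}\sum_{\tau'}\pi_{y_0}(\tau')=e^{1/B}\pi_{y_0}(\tau)\le e^{1/B}\max_{y\in C}\pi_y(\tau).$$
It follows that $\Phi_{t+1}\le e^{1/B}\Phi_t$, and so $\Phi_q\le e^{(q+1)/B}\le3$.

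A complete history touches at most $q$ cells. The probability that it touches $J_Y$ is thus at most
$$\frac q{M^d}\sum_\tau\max_y\pi_y(\tau)\le\frac q{M^d}\,B^{0.4}\,\Phi_q\le\frac{3\sqrt B}{M^d}.$$
A union bound over the $M^d/B$ marks gives $3/\sqrt B\le0.01$. ∎

**Several frames.** Take $k$ disjoint frames, none containing $(n,\dots,n)$. Draw their functions independently. In each function that is not quiet, reset the noise to zero, which makes it quiet. Let $G$ be the sum of the functions, and put $p=G/|G|$.

**Lemma 11.** *Suppose that a randomized algorithm makes at most $kq/100$ queries to $F_p$ in expectation. For an independent uniform frame $R$, the probability that it queries a marked cell of $R$ is at most $0.03$.*

*Proof.* By Markov's inequality, the algorithm makes more than $q$ queries in $R$ with probability at most $0.01$. The function $g$ drawn for $R$ fails to be quiet with probability at most $0.01$.

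Now fix $R$, the algorithm's coins, and the functions of the other frames. When $g$ is quiet, $F_G$ equals $F_g$ plus a known function. The normalization $|G|=F_G(n,\dots,n)$ is a value outside $R$. So a procedure as in Lemma 10 can reproduce the algorithm's first $q$ queries in $R$ whenever $g$ is quiet. On histories where this simulation is undefined or has ended, let the procedure query arbitrarily. Lemma 10 contributes the remaining $0.01$. ∎

## 6. LOWER BOUNDS FOR MONOTONICITY

Let $\epsilon\le1/10$, and let $k$ be the largest power of two smaller than $1/(6\epsilon)$. Then $k\ge1/(12\epsilon)$. Write $k=m_1\cdots m_d$, where the $m_i$ are powers of two within a factor 2 of each other. Then $m_i\le2\epsilon^{-1/d}$.

We first prove a bound that does not grow with $n$ but allows samples. It combines the hidden perturbation of [6] with Paninski's random signs [17].

**Theorem 12.** *Let $\epsilon\le1/10$ and $n\ge18d\,\epsilon^{-1/d}$. A monotonicity tester with access to both samples and cumulative queries needs $\Omega(2^d/\epsilon)$ oracle calls. For $d=1$, the same holds for unimodality.*

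*Proof.* Let $u$ be uniform on $\prod_i[m_i(8d+1)]\subseteq[n]^d$, and let $N$ be the size of its support. This distribution is monotone. Its support splits into $k$ cubes of side $8d+1$, each containing $2^d$ subcubes of side $8d$.

Choose one of these $k2^d$ subcubes uniformly, and divide it into $(4d)^d$ *tiles* of side 2. Obtain $u'$ by adding $\pm\chi/N$ on each tile, with independent uniform signs.

If $d\ge2$, half of the pairs in direction 1 in each tile have values $(0,2/N)$. Lemma 1(a) gives $\delta(u')\ge(8d)^d/(2N)\ge7/(16k)>\epsilon$. If $d=1$, the first three tiles contain points with values $2/N,\,0,\,2/N$, in that order. Then $u'$ is at distance at least $2/N=2/(9k)>\epsilon$ from every unimodal distribution.

By Lemma 1(b), $F_{u'}$ differs from $F_u$ only at the lowest corners of tiles. A given point is such a corner for at most one choice of subcube.

Suppose that a tester makes at most $t\le k2^d/4$ calls, and give it $t$ samples in advance. On input $u$, it queries a lowest corner with probability at most $1/4$. Two of its samples share a tile with probability at most $t^2/(2k^2(4d)^d)\le1/32$.

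Fix the subcube. A sample sequence with no shared tile has the same probability under $u$ as under $u'$, averaged over the signs. If the run on $u$ also avoids the lowest corners, then the run on $u'$ is the same for all signs. So $u'$ passes with probability at least $2/3-1/4-1/32>1/3$, a contradiction. ∎

We can now prove the main lower bound.

**Theorem 13.** *Let $\epsilon\le1/10$, $n\ge18d\,\epsilon^{-1/d}$, and $\lambda=\epsilon^{1/d}\log n$. Then*
$$Q(n,d,\epsilon)=\Omega\!\left(\frac{2^d\log(2+\lambda)}{\epsilon\,d\log2d}\right).$$
*If $\lambda\ge(2d)^{Cd}$, for a suitable absolute constant $C$, the factor $\log2d$ can be omitted.*

*Proof.* If $\lambda<(2d)^{Cd}$, then $\log(2+\lambda)=O(d\log2d)$ and Theorem 12 suffices. Otherwise, $B=\lfloor\lambda^{1/7}\rfloor$ is large enough for Section 5.

Along axis $i$, starting at 1, lay out $m_i(M+2)$ consecutive intervals of lengths $K,K^2,K^3,\dots$. By (1), the logarithm of their total length is at most
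$$1+m_i(M+2)\log K\le1+24\epsilon^{-1/d}B^5d\log B\le1+\frac{\log n}B<\log n.$$
So they fit in $[n-1]$. Grouping them $M+2$ at a time defines $k$ frames. Let $G$ and $p$ be as in Lemma 11.

*The distribution $p$ is monotone.* Lemma 9 gives monotonicity within cells. On a cell $J$, the function $G$ is at least $1/|J|$. The next cell along any axis has size $K|J|$, so $G$ is at most $1/|J|$ there. Beyond the last cell, $G$ is zero.

*A far distribution.* For a frame $R$ with marks $Y_s$, put
$$G^R=G+\chi\cdot B\sum_sU_{Y_s}.$$
This function is nonnegative. All cells have even side lengths. By Lemma 1(b), $|G^R|=|G|$, and $F_{G^R}=F_G$ outside the marked cells of $R$.

On a cell $J$ carrying $t$ marks, $G^R$ alternates between $1/|J|$ and $(1+2tB)/|J|$. Since its sides have length at least 4, the cell contains at least $|J|/4$ disjoint pairs in direction 1 on which $G^R$ increases by $2tB/|J|$. Summing over the marked cells, Lemma 1(a) gives $\delta(G^R)\ge M^d/2$. As $|G|\le3kM^d$, the distribution $p^R=G^R/|G|$ satisfies
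$$\delta(p^R)\ge\frac1{6k}>\epsilon.$$

*Indistinguishability.* Choose $R$ uniformly. Run a tester with at most $kq/100$ queries on $p$ and on $p^R$, using the same coins. By Lemma 11, the runs coincide with probability at least $0.97$. But correctness requires their acceptance probabilities to differ by at least $1/3$. Therefore
$$Q(n,d,\epsilon)>\frac{kq}{100}=\Omega\!\left(\frac{2^d\log\lambda}{\epsilon d}\right).\qquad∎$$

**Corollary 14.** *For each fixed $d$, all $n\ge2$, and all $0<\epsilon\le1/10$,*
$$Q(n,d,\epsilon)=\Theta\Big(\min\big\{n^d,\ \epsilon^{-1}\log(2+\epsilon\log^dn)\big\}\Big).$$

*Proof.* Querying every point always suffices. For $n\ge18d\,\epsilon^{-1/d}$, apply Theorems 6 and 13.

For smaller $n$, we have $n^d=O(1/\epsilon)$, so we need the lower bound $\Omega(n^d)$. Put $\epsilon'=(18d/n)^d>\epsilon$. If $\epsilon'\le1/10$, apply Theorem 12 with $\epsilon'$. Otherwise $n$ is bounded, and at least one query is needed. ∎

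## 7. GENERATING A SAMPLE

An *approximate generator* for a class of distributions has a cumulative oracle for some $p$ in the class. It must output a point whose law is within $L_1$-distance $1/2$ of $p$. Its *cost* is the largest expected number of queries over the class.

**Theorem 15.** *There is an absolute constant $C$ such that the following hold.*

*(a) If $n\ge(2d)^{Cd}$, every approximate generator for all distributions on $[n]^d$ has cost $\Omega(2^d\log n/d)$. There is an exact generator of cost $O(2^d\log n)$.*

*(b) If $\log n\ge(2d)^{Cd}$, every approximate generator for monotone distributions on $[n]^d$ has cost $\Omega(2^d\log\log n/d)$. There is an exact generator of cost $O(2^d\log\log n)$.*

*Proof.* The upper bound in (a) is the standard conditional distribution method [11]. Given $x_1,\dots,x_{i-1}$, a value of the conditional distribution function of coordinate $i$ costs $O(2^i)$ queries. Binary search finds $x_i$ with $O(\log n)$ such values.

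In (b), each conditional distribution is monotone. Choose its scale by binary search with $O(\log\log n)$ values, and then apply Draw. By Lemma 3, this is exact and uses $O(1)$ further values in expectation. In both cases, sum over $i$.

For the lower bounds, use a single frame. In (a), take $B=\lfloor n^{1/6}\rfloor$ and intervals of length 1, starting at 1. In (b), take $B=\lfloor(\log n)^{1/7}\rfloor$ and lengths $K,K^2,\dots$, so that $p$ is monotone as in Theorem 13. By Lemma 9, the marked cells have probability at least $1/3$ under $p$.

Treat the generator's output as one more query. If its cost is at most $q/100-1$, then by Lemma 11 it outputs a point of a marked cell with probability at most $0.03$. An approximate generator must do so with probability at least $1/3-1/4>0.03$. Since $q\ge200$, its cost is $\Omega(q)$. ∎

## 8. UNIMODAL DISTRIBUTIONS

The doubly logarithmic bound relies on knowing where the peak is. For unimodal distributions, the tester has to find it.

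**Theorem 16.** *For $\epsilon\le1/10$ and $n\ge18/\epsilon$, testing unimodality on $[n]$ with a cumulative oracle takes $\Theta(\log n+1/\epsilon)$ queries.*

*Proof.* We first locate a maximum of a unimodal $f$, using the fact that its superlevel sets are intervals. Maintain $a\le s\le t\le b$ such that $f$ has a constant value $v$ on $[s,t]$, and all larger values lie in the *gaps* $[a,s-1]$ and $[t+1,b]$. Start with $a=s=t=1$ and $b=n$.

Let $x$ be a midpoint of the longer gap. Suppose that this is the left gap, the other case being symmetric.

- If $f(x)<v$, set $a\leftarrow x+1$.
- If $f(x)=v$, then $f\ge v$ on $[x,s]$. If the average of $f$ there equals $v$, set $s\leftarrow x$. Otherwise all larger values lie between $x$ and $s$, and we set $a\leftarrow x+1$.
- If $f(x)>v$, set $b\leftarrow s-1$, and then $s,t\leftarrow x$ and $v\leftarrow f(x)$.

On any input, each step multiplies the sum of the squared gap lengths by at most $5/8$. Both gaps are therefore empty after $O(\log n)$ queries. If $f$ is unimodal, $s$ is then a maximum.

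Apply Theorem 6, with the error reduced by repetition, to the reversed conditional distribution on $[1,s]$ and to the conditional distribution on $[s+1,n]$. Skip a part that has zero weight or at most one point. If $f$ is unimodal, both distributions are monotone. If both are $\epsilon$-monotone, mixing their approximations with the original weights shows that $f$ is $\epsilon$-unimodal. The total cost is
$$O\big(\log n+\epsilon^{-1}\log(2+\epsilon\log n)\big)=O(\log n+1/\epsilon).$$

For the lower bound, Theorem 12 gives $\Omega(1/\epsilon)$. Next, choose uniformly one of $\lfloor n/3\rfloor$ disjoint triples of consecutive points. Put either the weights $(0,1,0)$ or the weights $(1/2,0,1/2)$ on it. The first distribution is unimodal, and the second is at distance at least $1/2$ from unimodal.

Outside the triple, the two oracles agree and answer 0 or 1. So, for a tester with $m$ queries and fixed coins, the first query inside the triple is one of fewer than $2^m$ points. Correctness forces $2^m\ge\lfloor n/3\rfloor/3$, and hence $m=\Omega(\log n)$. ∎
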